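\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{remark}{Remark}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{Dist}}
\def\CH{\operatorname{CH}}
\def\poly{\operatorname{poly}}
\def\med{\operatorname{med}}
\def\eps{\varepsilon}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}

\title{Finding a latent polytope to error $O(\sigma\sqrt{\log(1/\delta)})$\\ in polynomial time via Self-Normalized Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Kannan posed topic modeling, mixed membership block models and adversarial clustering as one problem: \emph{find the $k$ vertices of a latent polytope from perturbed points, given that a $\delta$ fraction of the latent points lie near each vertex}. Their error bound, and those of later algorithms for this problem, are at least $\sigma/\sqrt\delta$, where $\sigma$ is the standard deviation of the noise in any one direction.

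We obtain error $O(\sigma\sqrt{\log(1/\delta)})$ in polynomial time, with no dependence on $k$, whenever each data point is an average of at least $C\log(1/\delta)$ independent pieces, such as the words of a document. The distribution of the latent points is otherwise arbitrary. The noise is unknown, may depend on the latent point, and needs only bounded covariance. Both the error and the number of pieces are optimal up to constants. The main tool is a random weight which bounds the trace of high-order moment matrices, and so replaces the low rank on which implicit moment methods have relied. For topic models we get:
\begin{itemize}
\item If no topic uses a word more than $B$ times as often as a background distribution does, documents of $O(B\log(1/\delta))$ words suffice to learn the topics in $\ell_1$. Anchor words, linear independence and a Dirichlet prior are not needed.
\item A power of $B$ is necessary for efficient statistical query algorithms. Without a bound on $B$ they need $k^{\Omega(\log k/\log\log k)}$ queries or inverse tolerance, on instances where polynomially many documents of length $O(\log k)$ determine the topics.
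\end{itemize}
\end{abstract}

\section{Introduction}

Many latent variable models have the same shape. Each data point is a noisy copy of a hidden point, the hidden points lie in a polytope $K$, and one wants the vertices of $K$. Bhattacharyya and Kannan \cite{BK} showed that a single algorithm, Subset Smoothing, serves all these models when $K$ is a well-separated simplex and a $\delta$ fraction of the hidden points lie near each vertex. Its error is $\poly(k)\,\sigma/\sqrt\delta$. They asked for a better dependence on $k$, and for separation in distance in place of linear independence.

Later work improved the running time \cite{BBKWZ} and the separation condition \cite{BKK}, but kept the factor $1/\sqrt\delta\ge\sqrt k$. This factor is a serious restriction. In a topic model with $m$ words per document, $\sigma^2$ is proportional to $1/m$, so the guarantees ask for more words in each document than there are topics in the corpus. It is observed in \cite{BK} that improving on $1/\sqrt\delta$ would find small planted cliques. However, that reduction has only as many data points as dimensions. Also, the analysis of Subset Smoothing uses the independence of the noise only to bound a spectral norm.

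This paper determines what is possible with polynomially many data points when independence is used in full. The factor $1/\sqrt\delta$ becomes $\sqrt{\log(1/\delta)}$, the factors of $k$ disappear, and no algorithm does better. The result follows from a statement in which no polytope appears: for \emph{any} distribution of latent points, one can find in polynomial time every small ball of probability at least $\delta$.

\section{Latent Variable Models and the Latent Polytope Problem}\label{sec:models}

We revisit the three models of \cite{BK}. In each of them a data point can be cut into independent unbiased pieces.

\subsection{Topic models}
The topics $M_1,\dots,M_k$ are distributions on $d$ words. A document draws a point $p$ of their convex hull from some prior, and then $m$ words independently from $p$. Let $q$ be a known positive distribution on words, with $M_\ell(i)\le Bq(i)$ for all $i,\ell$. Represent an occurrence of word $i$ by the vector $e_i/\sqrt{q(i)}$. Given $p$, the $m$ vectors of a document are independent. They have mean $p/\sqrt q$ and covariance at most $\operatorname{diag}(p/q)\preceq BI$. By Cauchy--Schwarz, $\|x\|_1\le|x/\sqrt q|$, so Euclidean error in these coordinates bounds $\ell_1$ error.

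\subsection{Mixed membership block models}
In the bipartite formulation of \cite{BK}, a data point lists the edges from one node to $d$ reference nodes. Its mean $p$ is a convex combination of community vectors $M_\ell$. We use the version with independent Poisson edge counts. Send each edge to one of $m$ random groups, and multiply the count vector of each group by $m$. The resulting vectors are independent, with mean $p$ and covariance $m\operatorname{diag}(p)$. Here we may choose $m$.

\subsection{Adversarial clustering}
An adversary places the latent points anywhere in the convex hull of the centers, leaving a $\delta$ fraction near each center. Afterwards noise $N(0,\sigma^2I)$ is added. Given a data point $A$, draw independent $g_1,\dots,g_m\sim N(0,m\sigma^2I)$ with average $\bar g$. The vectors $A+g_i-\bar g$ are independent and distributed as $N(p,m\sigma^2I)$. Again we may choose $m$.

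\subsection{A unifying model}

\begin{assum}[Independent Pieces]\label{a:pieces}
The data points are independent and identically distributed. Each consists of $m$ vectors in $\R^d$. Given a hidden variable $\theta$, these vectors are independent, have a common mean $p=p(\theta)$, and have covariance at most $m\sigma^2I$, where $\sigma>0$.
\end{assum}

The average of the pieces is the data point of \cite{BK}, and its covariance given $\theta$ is at most $\sigma^2I$. Fix $\delta\in(0,1/2]$ and $r\ge0$. Call $M\in\R^d$ \emph{heavy} if $\Pr(|p-M|\le r)\ge\delta$. Put
\[
\eps=r+\sigma\sqrt{\log(1/\delta)} .
\]

\begin{remark}
A fixed collection of $n$ latent points is covered by letting $\theta$ be a random index. An algorithm which draws $n_0\le\sqrt n/10$ indices sees no repeat with probability $0.99$, so it can be run on the given data.
\end{remark}

\noindent{\bf Notation.} We write $|\cdot|$ for Euclidean length, $\|\cdot\|_F$ for Frobenius norm and $\CH$ for convex hull. Logarithms are natural. $C$ and $c_0$ denote positive absolute constants, large and small respectively. Running times count arithmetic operations. We allow Gaussian random numbers, and we treat eigenvectors and distances to convex hulls as computable in polynomial time.

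\section{Self-Normalized Moments}\label{sec:sn}

Fix $\beta\in(0,1/2]$ and $j\ge1$. Suppose each data point supplies $4j$ vectors in $\R^D$ which, given $\theta$, are independent with mean $z=z(\theta)$ and covariance at most $\beta^4I$. Group them into four $j$-tuples $Y,Y',U,U'$. Let $\Pi$ be an $R\times D^j$ matrix with orthonormal rows, and put $\phi=\Pi z^{\otimes j}$.

We wish to discard most of the $R$ dimensions while keeping $\phi$ for the latent points near any heavy point. Principal components of $\E\phi\phi^T$ do not achieve this, since that matrix may have full rank and arbitrarily large trace. The matrix $\E[\phi\phi^T/|\phi|^2]$ has trace one, but $|\phi|$ is not observed. We use the following substitute for $1/|\phi|^2$. Define
\[
\Sigma(y_1,\dots,y_j)=\Pi\Big(\bigotimes_{i=1}^j(y_iy_i^T+\beta^2I)\Big)\Pi^T,
\qquad
W=\big(\tr[\Sigma(Y)\Sigma(Y')]\big)^{-1/2}.
\]
Since $\Sigma(\cdot)\succeq\beta^{2j}I$, the weight $W$ is finite. Write $\Sigma_\theta=\Sigma(z,\dots,z)$.

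\begin{lemma}\label{lem:weight}
For every $\theta$,
\[
\E[W^2\mid\theta]\le\frac{e^{4\beta j}}{\|\Sigma_\theta\|_F^2}
\qquad\text{and}\qquad
\E[W\mid\theta]\ge\frac1{\sqrt R\,(|z|^2+2\beta^2)^j}.
\]
\end{lemma}

\begin{proof}
Condition on $\theta$ and let $F=\tr[\Sigma(Y)\Sigma(Y')]$. Fix all but one of its $2j$ arguments, and call the remaining one $y$. Then $F$ is a linear function of $yy^T+\beta^2I$, and this function is nonnegative on positive semidefinite matrices. So
\[
F(y)=y^THy+\beta^2\tr H\qquad\text{for some } H\succeq0,\ H\ne0 .
\]
The triangle inequality gives $\sqrt{F(z)}\le\sqrt{F(y)}+|H^{1/2}(y-z)|$. As $F(y)\ge\beta^2\tr H$, we get
\[
\frac{F(z)}{F(y)}\le(1+\xi)^2,\qquad\text{where }\xi=\frac{|H^{1/2}(y-z)|}{\beta\sqrt{\tr H}} .
\]
The covariance bound gives $\E\xi^2\le\beta^2$. Hence $\E[1/F(y)]\le(1+\beta)^2/F(z)\le e^{2\beta}/F(z)$. Replacing the $2j$ arguments by $z$ one at a time proves the first inequality.

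By independence, $\E\Sigma(Y)$ and $\E\Sigma(Y')$ are both at most $(|z|^2+2\beta^2)^jI$. So $\E F\le R(|z|^2+2\beta^2)^{2j}$, and Jensen's inequality gives the second inequality.
\end{proof}

The lower bound loses a factor $\sqrt R$, and not $R$. This is what makes it possible to reduce the dimension.

\medskip\noindent{\sc Compress}$(\Pi,h)$. If $R\le h$, return $\Pi$. Otherwise draw $N$ fresh data points, and let $\widehat S$ be the symmetric part of their average value of
\[
G=W\cdot\Pi\Big(\bigotimes_{i=1}^jU_iU_i'^{\,T}\Big)\Pi^T .
\]
Let the rows of $V$ be orthonormal eigenvectors for the $h$ largest eigenvalues of $\widehat S$. Return $V\Pi$.

\begin{theorem}\label{thm:compress}
With probability at least $1-Rh^2/N$ the following holds. Let $b\ge1$, and let $\cH$ be any event determined by $\theta$ with $\Pr(\cH)\ge\delta$ and $|z|\le b$ on $\cH$. Then every $x$ with $|x|\le1$ and $Vx=0$ satisfies
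\[
\E[(x\cdot\phi)^2\mid\cH]\le\frac{3e^{3\beta j}b^{2j}\sqrt R}{\delta h}.
\]
\end{theorem}

\begin{proof}
Put $a=e^{2\beta j}$ and $S=\E G=\E\big[\E[W\mid\theta]\,\phi\phi^T\big]\succeq0$. Since $\phi\phi^T\preceq\Sigma_\theta$, we have $|\phi|^2\le\|\Sigma_\theta\|_F$. Lemma \ref{lem:weight} then gives $\tr S\le a$.

Next, $\E[U_iU_i^T\mid\theta]\preceq zz^T+\beta^2I$, so
\[
\E\big[|\Pi(U_1\otimes\dots\otimes U_j)|^2\mid\theta\big]\le\tr\Sigma_\theta\le\sqrt R\,\|\Sigma_\theta\|_F .
\]
The same holds for $U'$. By independence and Lemma \ref{lem:weight}, $\E\|G\|_F^2\le a^2R$. Markov's inequality shows that $\|\widehat S-S\|_F\le a/h$ with the stated probability. In that case,
\[
x^TSx\le\lambda_{h+1}(S)+2a/h\le3a/h .
\]
On $\cH$, Lemma \ref{lem:weight} gives $\E[W\mid\theta]\ge R^{-1/2}b^{-2j}e^{-\beta j}$. Therefore
\[
x^TSx\ge\delta R^{-1/2}b^{-2j}e^{-\beta j}\,\E[(x\cdot\phi)^2\mid\cH].
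\]
The theorem follows by comparing the last two displays.
\end{proof}

\section{Statement of Algorithm}\label{sec:alg}

{\bf Parameters.} Set
\[
\kappa=10^{-6},\quad\beta=\frac{\kappa^2}{250},\quad R_0=\Big(\frac{140}{\delta\beta^2}\Big)^2,\quad
t=\lceil C_1\log(1/\delta)\rceil,\quad h=\Big\lfloor\frac{e^{20\beta t}}4\Big\rfloor .
\]
The absolute constant $C_1$ is taken large. In particular we require $t4^{t+1}\le5^t$ and
\begin{equation}\label{eq:h}
h\ge144\,t^4(R_0+1)\,e^{18\beta t}/\delta^2 .
\end{equation}
Choose $m_0=O(\log(1/\delta))$ so that
\begin{equation}\label{eq:m0}
m_0\ge4t\qquad\text{and}\qquad2^{-m_0}(4\cdot5^t/\delta)^2\le\delta/10 .
\end{equation}
Assume $m\ge m_0$. Average the pieces of each data point in $m_0$ disjoint blocks of size $\lfloor m/m_0\rfloor$, and call the averages \emph{views}. Given $\theta$, the views $X_1,\dots,X_{m_0}$ are independent, with mean $p$ and covariance at most $s^2I$, where
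\[
s=\sigma\sqrt{2m_0}=O\big(\sigma\sqrt{\log(1/\delta)}\big).
\]
Throughout, $N$ is a sufficiently large polynomial in $d$ and $1/\delta$.

For a matrix $\Psi$ with $D^t$ columns and $g_1,\dots,g_t\in\R^D$, put $\Psi_j=\Psi(g_1\otimes\dots\otimes g_j\otimes I^{\otimes(t-j)})$. For $0\le j<t$, define a positive semidefinite $D\times D$ matrix $\Gamma_j$ of trace one by
\begin{equation}\label{eq:gamma}
x^T\Gamma_jx=\|\Psi_j(x\otimes I^{\otimes(t-j-1)})\|_F^2\,/\,\|\Psi_j\|_F^2 .
\end{equation}

\medskip\noindent{\sc Refine}$(c,\rho)$.
\begin{enumerate}
\item Set $J=I_d$. While $J$ has $R>R_0$ rows, replace it by {\sc Compress}$(J,\lceil R/2\rceil)$, run with $j=1$ on the vectors $(X_i-c)/\rho$.
\item Lift each view to $(1,\,J(X_i-c)/\rho)\in\R^D$, with coordinates numbered from $0$. Set $\Pi_0=1$. For $j=1,\dots,t$, set $\Pi_j=$ {\sc Compress}$(\Pi_{j-1}\otimes I_D,h)$, run on the lifted views.
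\item Repeat $4^{t+1}$ times: draw $g_1,\dots,g_t\sim N(0,I_D)$, and form the $\Gamma_j$ for $\Psi=\Pi_t$. For each $j$ with $\Gamma_j(0,0)>0$, output $c+\rho J^T\hat y$, where $\hat y_i=\Gamma_j(i,0)/\Gamma_j(0,0)$ for $i\ge1$.
\end{enumerate}

\noindent{\sc Select}$(\cC)$. Draw a fresh data point. For each unit vector $v$ parallel to a difference of two points of $\cC$, let $\med_v$ be the median of the numbers $v\cdot X_i$. Return a point $c\in\cC$ minimizing $\max_v|v\cdot c-\med_v|$.

\medskip\noindent{\sc Thin}$(x_1,\dots,x_N;\rho')$. Call $x_i$ dense if at least $\delta N/4$ of the points lie within $2\rho'$ of it. Return a maximal set of dense points with pairwise distances greater than $4\rho'$.

\medskip\noindent{\bf Algorithm HEAVY.}
\begin{enumerate}
\item Set $\rho=7(r+s\sqrt{2d})$. Let $x_1,\dots,x_N$ be the first views of $N$ data points. Set $\cL=$ {\sc Thin}$(x_1,\dots,x_N;\rho/7)$.
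\item While $\rho\ge(r+s)/\beta^2$ and $\cL\ne\emptyset$:
\begin{enumerate}
\item Independently for $i=1,\dots,N$, let $\cC$ be the union over $c\in\cL$ of fresh runs of {\sc Refine}$(c,\rho)$, and set $x_i=$ {\sc Select}$(\cC)$.
\item Halve $\rho$, and set $\cL=$ {\sc Thin}$(x_1,\dots,x_N;\rho/7)$.
\end{enumerate}
\item Return $\cL$.
\end{enumerate}

\section{Assumptions and Main Results}

The first theorem assumes nothing about the distribution of the latent points.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{a:pieces} holds with $m\ge C\log(1/\delta)$. Given $\delta,r,\sigma$, Algorithm {\bf HEAVY} uses $\poly(d,1/\delta)$ data points and $\poly(d,m,1/\delta)$ time, and returns at most $4/\delta$ points. With probability at least $0.99$, every heavy point is within $C\eps$ of one of them.
\end{theorem}

For polytopes we use two more assumptions.

\begin{assum}[Proximate Latent Points]\label{a:prox}
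The latent point always lies in $K=\CH(M_1,\dots,M_k)$, the diameter of $K$ is at most $\Delta$, and every $M_\ell$ is heavy.
\end{assum}

\begin{assum}[Separation]\label{a:sep}
For some $\alpha\in(0,1]$, each $M_\ell$ is at distance at least $\alpha\Delta$ from the convex hull of the others.
\end{assum}

Assumption \ref{a:sep} is that of \cite{BKK}. It follows, with $\alpha$ halved, from the Well-Separatedness assumption of \cite{BK}.

\begin{theorem}\label{thm:polytope}
Suppose Assumptions \ref{a:pieces} and \ref{a:prox} hold with $m\ge C\log(1/\delta)$. Given the parameters, one can do the following in time $\poly(d,m,1/\delta,\Delta/\eps)$, with probability at least $0.98$ and without knowing $k$.
\begin{enumerate}
\item[(a)] Find at most $4/\delta$ points, each within $C\eps$ of $K$, such that every $M_\ell$ is within $C\eps$ of one of them. Their convex hull is thus within Hausdorff distance $C\eps$ of $K$.
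\item[(b)] If Assumption \ref{a:sep} holds and $\eps\le c_0\alpha^2\Delta$, find exactly $k$ points $\widehat M_\ell$ such that, after a permutation, $|\widehat M_\ell-M_\ell|\le C\eps/\alpha$ for all $\ell$.
\end{enumerate}
\end{theorem}

The number of pieces and the Hausdorff error are best possible, already for a segment.

\begin{theorem}\label{thm:lower}
Let $d=1$, $k=2$, $r=0$ and $\delta\le c_0$. Consider algorithms which, under Assumptions \ref{a:pieces} and \ref{a:prox}, estimate $K$ in Hausdorff distance with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $m\le c_0\log(1/\delta)$, error $c_0\sigma\sqrt m\,\delta^{-1/(2m)}$ is impossible with any number of data points.
\item[(b)] For any $m$ and any $\eta\le1/8$, error $c_0\eta\sigma\sqrt{\log(1/\delta)}$ needs $c_0\delta^{-c_0\log(1/\eta)}$ data points, even for Gaussian noise.
\end{enumerate}
\end{theorem}

At $m=1$, part (a) is the bound $\sigma/\sqrt\delta$. It exceeds $\sigma\sqrt{\log(1/\delta)}$ by an unbounded factor whenever $m=o(\log(1/\delta))$.

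\paragraph{Literature related to learning polytopes.}
The closest result on polytopes is \cite{BKK}. It needs $\sigma\le c_0\alpha^2\Delta\sqrt{\delta/k}$ and time $k^{\poly(1/\alpha)}$. Theorem \ref{thm:polytope} tolerates $\sigma$ of order $\alpha^2\Delta/\sqrt{\log(1/\delta)}$, with a fixed exponent. On the other hand, \cite{BK,BBKWZ,BKK} need only a spectral bound on the noise matrix. We need independence, a variance bound at every latent point, and many more data points.

Polynomial time algorithms for topic models have assumed anchor words \cite{AGM}, a Dirichlet prior \cite{AFH} or catchwords \cite{BBK}. Without such structure, \cite{RSS,LRSS} use documents of length at least linear in $k$, and time exponential in $k$. For Gaussian noise, list decoding \cite{DKS18,KSS} treats all other points as outliers. It gives error $\sigma\delta^{-\gamma}$ in polynomial time for fixed $\gamma>0$, and logarithmic error in quasi-polynomial time. With arbitrary outliers, statistical query algorithms cannot do much better \cite{DKS18}. We avoid this barrier because all of our points obey the noise model.

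Two ideas in our algorithm come from work on Gaussians. The nested projections $\Pi_j$ are due to Li and Liu \cite{LL} and were generalized by Diakonikolas and Kane \cite{DK}. Both treat mixtures of $k$ components, whose moment matrices have rank $k$. For finite Gaussian mixtures see also \cite{DD}; we claim nothing new in that case. Repeatedly halving the dimension by means of a reweighted second moment of bounded trace is due to Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP}. They use a Gaussian weight, for Gaussian noise, when most latent points coincide. The new ingredient here is the weight $W$, which works at every tensor order and for unknown noise.

\section{Latent Variable Models as Special Cases}

\subsection{Topic models}

\begin{corollary}\label{cor:topics}
Let $M_\ell\le Bq$ for all $\ell$, and let $\eta\in(0,1)$. Suppose that, under an otherwise arbitrary prior, each topic has weight at least $1-\eta/\sqrt B$ with probability at least $\delta$. Let $m\ge CB\log(1/\delta)/\eta^2$.

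In time $\poly(d,m,1/\delta)$ and with probability $0.98$, one can find at most $4/\delta$ vectors, each within $\ell_1$ distance $C\eta$ of the convex hull of the topics, such that every topic is within $C\eta$ of one of them. Suppose also that each topic is at $\ell_1$ distance at least $\alpha$ from the convex hull of the others, and that $\eta\le c_0\alpha^2$. Then one can find the $k$ topics to $\ell_1$ error $C\eta/\alpha$.
\end{corollary}

\begin{proof}
In the coordinates of Section \ref{sec:models} we have $\sigma^2=B/m$. The topics have squared length at most $B$ and nonnegative inner products. So we may take $\Delta=\sqrt{2B}$ and $r=\sqrt2\,\eta$, which gives $\eps=O(\eta)$. Apply Theorem \ref{thm:polytope}(a), and then Lemma \ref{lem:loner} in the $\ell_1$ norm.
\end{proof}

For bounded $B$, fixed $\eta$ and $\delta=1/\poly(k)$, the documents have $O(\log k)$ words. One might hope that $B$ is an artifact of Euclidean geometry. The next theorem says that it reflects a computational barrier. A \emph{statistical query} of tolerance $\tau$ submits a function from documents to $[-1,1]$, and receives its expectation up to an adversarial error of at most $\tau$ \cite{FGRVX}.

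\begin{theorem}\label{thm:sq}
Let $d\ge16$ be even, $m\le d^{1/4}/2$ and $\delta\le1/(2d)$. Put
\[
j=\left\lfloor\frac{\log(1/(4\delta))}{\log(12m^2)}\right\rfloor .
\]
There is a family of topic models with $k=d+1$ topics on $d$ words with the following properties.
\begin{enumerate}
\item[(i)] Each topic is at $\ell_1$ distance at least $1/2$ from the convex hull of the others. It is the only topic of at least a $\delta$ fraction of the documents.
\item[(ii)] Suppose an algorithm makes at most $d^{j/16}$ queries of tolerance $d^{-j/16}$ and lists at most $e^{d/20}$ vectors. On a random member of the family, it comes within $\ell_1$ distance $1/5$ of every topic with probability at most $d^{-j/16}+e^{-d/25}$.
\item[(iii)] If $m\ge C\log(1/\delta)$, then $O(d/\delta)$ documents determine every topic to $\ell_1$ error $1/5$, with probability $0.99$.
\end{enumerate}
\end{theorem}

These models have $B=\Theta(d)$. So a statistical query algorithm of complexity $\poly(d,1/\delta)$ needs $m\ge B^{\Omega(1)}$. For $\delta=1/(2d)$ and $m=\Theta(\log k)$, the lower bound is $k^{\Omega(\log k/\log\log k)}$.

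\subsection{Block models and adversarial clustering}

Here the condition on $m$ costs nothing, because we choose $m$. Theorems \ref{thm:main} and \ref{thm:polytope} apply to Poisson block models with $\sigma^2=\max_{i,\ell}M_\ell(i)$, and to Gaussian noise of variance $\sigma^2$. Theorem \ref{thm:main} lists the centers even if the adversary moves the other latent points outside their convex hull.

\subsection{Models without proximate points}

Without Assumption \ref{a:prox} the vertices need not be identifiable. The latent points can still be recovered.

\begin{corollary}
Suppose Assumption \ref{a:pieces} holds, and $p$ lies in an unknown polytope with $k$ vertices and diameter at most $\Delta$. Let $0<r\le\Delta$, $0<\eta\le1/2$, $\delta=\eta k^{-\lceil\Delta^2/r^2\rceil}$ and $m\ge C\log(1/\delta)$. In time $\poly(d,m,1/\delta)$ and with probability $0.99$, one can build an estimator which recovers the latent point of a new data point, with probability $1-2\eta$, to within
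\[
C\Big(r+\frac{\sigma\Delta\sqrt{\log k}}r+\sigma\sqrt{\log(1/\eta)}\Big).
\]
\end{corollary}

\begin{proof}
We use Maurey's argument. Write a point of the polytope as a convex combination of vertices, and sample $a=\lceil\Delta^2/r^2\rceil$ vertices with these weights. Their average has expected squared error at most $\Delta^2/a\le r^2$. So $k^a$ balls of radius $r$ cover the polytope. Those whose centers are not heavy have total probability at most $\eta$. Run {\bf HEAVY}, and then run {\sc Select} on the new data point. Theorem \ref{thm:main} and Lemma \ref{lem:select} give the bound.
\end{proof}

\section{Technical Lemmas}

The first lemma extracts a vector from a tensor which has an exponentially small correlation with its tensor power. Contracting one factor at a time is in the spirit of de Finetti arguments \cite{BH} and of Gaussian rounding \cite{BKS}.

\begin{lemma}\label{lem:round}
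Let $\Psi\ne0$, and let $u$ be a unit vector with $|\Psi u^{\otimes t}|\ge e^{-\kappa^2t/18}\|\Psi\|_F$. Let $g_1,\dots,g_t$ be independent standard Gaussian vectors. If $t\ge C$, then with probability at least $4^{-t}$ some $\Gamma_j$ in \eqref{eq:gamma} satisfies $u^T\Gamma_ju\ge1-\kappa$.
\end{lemma}

\begin{proof}
Let $\zeta\sim N(0,1)$ and $a\in[0,1]$. Put $\omega=(a\zeta^2+1-a)^{1/2}$ and $f(a)=\E[|\zeta|\omega]$. Both $|\zeta|$ and $\omega$ have second moment one. By Cauchy--Schwarz,
\[
(1-a)\,\E|\zeta^2-1|=\E|\zeta^2-\omega^2|\le2\sqrt{2-2f(a)} .
\]
Since $\E|\zeta^2-1|=4/\sqrt{2\pi e}>0.96$, we get $f(a)\le1-(1-a)^2/9$.

Scale so that $\|\Psi\|_F=1$. Almost surely no $\Psi_j$ vanishes. Put $a_j=u^T\Gamma_ju$ and $T_j=\|\Psi_j\|_F\prod_{i\le j}|u\cdot g_i|$. Condition on $g_1,\dots,g_j$ and write $g=g_{j+1}$. Then
\[
T_{j+1}=T_j\,|u\cdot g|\,(g^T\Gamma_jg)^{1/2},\qquad
\E[g^T\Gamma_jg\mid u\cdot g]=a_j(u\cdot g)^2+1-a_j .
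\]
By Jensen's inequality, the conditional mean of $T_{j+1}$ is at most $f(a_j)T_j$. Its conditional second moment is $(1+2a_j)T_j^2\le3T_j^2$.

Let $\mathcal G$ be the event in the lemma. As $a_j$ depends only on $g_1,\dots,g_j$, iterating these bounds gives
\[
\E[T_t\mathbf 1_{\mathcal G^c}]\le e^{-\kappa^2t/9},\qquad\E T_t^2\le3^t .
\]
On the other hand, $\E[(u\cdot g_i)g_i]=u$, so
\[
\E T_t\ge\Big|\E\Big[\Psi(g_1\otimes\dots\otimes g_t)\prod_i(u\cdot g_i)\Big]\Big|=|\Psi u^{\otimes t}|\ge e^{-\kappa^2t/18}.
\]
Cauchy--Schwarz gives $\Pr(\mathcal G)\ge3^{-t}(e^{-\kappa^2t/18}-e^{-\kappa^2t/9})^2$. This is at least $4^{-t}$ for large $t$.
\end{proof}

The other three lemmas are variants of standard arguments. Let $\med_v$ be the median of $m'$ views along a fixed unit vector $v$. If it is more than $\lambda s$ from $v\cdot p$, then so are at least half of these views. Chebyshev's inequality and a union bound give
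\begin{equation}\label{eq:median}
\Pr\big(|\med_v-v\cdot p|>\lambda s\mid\theta\big)\le(2/\lambda)^{m'}\qquad(\lambda\ge1).
\end{equation}
{\sc Select} is a minimum distance estimate in the sense of \cite{Yat}.

\begin{lemma}\label{lem:select}
Let $1\le|\cC|\le4\cdot5^t/\delta$. For every $\theta$, with probability at least $1-\delta/10$, the output $\hat c$ of {\sc Select}$(\cC)$ satisfies $|\hat c-p|\le3\dist(p,\cC)+8s$.
\end{lemma}

\begin{proof}
By \eqref{eq:m0} and \eqref{eq:median}, with the stated probability all the medians are accurate to $4s$. Let $c^*$ be the point of $\cC$ nearest to $p$. Its objective value is at most $|c^*-p|+4s$, and hence so is that of $\hat c$. Taking $v$ along $\hat c-c^*$ gives $|\hat c-c^*|\le2|c^*-p|+8s$.
\end{proof}

\begin{lemma}\label{lem:thin}
{\sc Thin} returns at most $4/\delta$ points. Suppose that $r\le\rho'$, that the $x_i$ are independent, and that $\Pr(|x_i-M|\le\rho')\ge\delta/2$ for each heavy $M$. Then, with probability at least $1-e^{-\delta N/16}/\delta$, every heavy point is within $7\rho'$ of the output.
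\end{lemma}

\begin{proof}
The balls of radius $2\rho'$ about the output points are disjoint, which gives the first claim. Take a maximal family of heavy points with pairwise distances greater than $2r$. It has at most $1/\delta$ members. By a Chernoff bound, with the stated probability each member has at least $\delta N/4$ of the $x_i$ within distance $\rho'$. Any such $x_i$ is dense, so it is within $4\rho'$ of the output. Finally, every heavy point is within $2r$ of a member.
\end{proof}

The last lemma is the robust loner argument of \cite{AGKM}; see also \cite{BKK}.

\begin{lemma}\label{lem:loner}
Measure distances in the $\ell_2$ or the $\ell_1$ norm. Let $K$ have diameter at most $\Delta$ and satisfy Assumption \ref{a:sep}. Let $\cL$ be a finite set of points within $\eps'$ of $K$, which contains a point within $\eps'$ of each vertex. If $28\eps'<\alpha^2\Delta$, one can choose in polynomial time $k$ points of $\cL$, one within $7\eps'/\alpha$ of each vertex.
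\end{lemma}

\begin{proof}
Call $c\in\cL$ a loner if it is more than $2\eps'$ from $\CH\{c'\in\cL:\|c'-c\|>6\eps'/\alpha\}$.

A loner is within $7\eps'/\alpha$ of a vertex. Otherwise this hull would contain the approximations to all the vertices, and so would come within $2\eps'$ of $c$.

Conversely, let $\|c-M_\ell\|\le\eps'$. There is a functional $u$ of norm one with $u\cdot(M_\ell-M_{\ell'})\ge\alpha\Delta$ for all $\ell'\ne\ell$. By convexity, $u\cdot(M_\ell-x)\ge\alpha\|M_\ell-x\|$ for all $x\in K$. If $\|c'-c\|>6\eps'/\alpha$, a point of $K$ nearest to $c'$ is more than $4\eps'/\alpha$ from $M_\ell$. Hence $u\cdot(c-c')>2\eps'$, and $c$ is a loner.

Two loners belong to the same vertex exactly when they are within $14\eps'/\alpha$ of each other. Keep one from each group.
\end{proof}

\section{Proof of Correctness of the Algorithm}

\subsection{Idea of the proof}
Suppose a heavy point $M$ is known to within $\rho$. After lifting, it corresponds to a unit vector $u$. We follow $u^{\otimes j}$ as $j$ grows. Each new factor raises the dimension from $h$ to $hD$. By Theorem \ref{thm:compress}, returning to dimension $h$ costs a squared error of about $e^{3\beta j}\sqrt{D/h}/\delta$. So a dimension $h=e^{O(\beta t)}$ retains $u^{\otimes t}$. Since $\beta$ is small, Lemma \ref{lem:round} then finds $u$ to a small constant error. This locates $M$ to within $\rho/100$, in a long list. Shortening the list loses a constant factor, and $\rho$ is halved.

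\subsection{One refinement}

\begin{lemma}\label{lem:refine}
Let $\rho\ge(r+s)/\beta^2$, and let $M$ be heavy with $|M-c|\le\rho$. {\sc Refine}$(c,\rho)$ outputs at most $5^t$ points. With probability at least $0.9$, one of them is within $\rho/100$ of $M$.
\end{lemma}

\begin{proof}
There are at most $t4^{t+1}\le5^t$ outputs. The scaled and the lifted views have covariance at most $(s/\rho)^2I\preceq\beta^4I$, as Section \ref{sec:sn} requires. There are $t+O(\log d)$ calls to {\sc Compress}, each on fresh data. Take $N$ so large that Theorem \ref{thm:compress} holds for all of them with probability $0.95$, and assume that it does. Let $\cH$ be the event $|p-M|\le r$, and put $y^*=(M-c)/\rho$.

\emph{Step 1.} Put $y=(p-c)/\rho$ and $\bar y=\E[y\mid\cH]$. On $\cH$ we have $|y|\le2$. By Theorem \ref{thm:compress} and Jensen's inequality, a call with $R$ rows removes from $J\bar y$ an orthogonal component of squared length at most
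\[
\frac{24e^{3\beta}}{\delta\sqrt R}\le\frac{25}{\delta\sqrt R}.
\]
The successive values of $R$ exceed $R_0$ and fall by a factor of at least $3/2$. So the losses sum to at most $140/(\delta\sqrt{R_0})=\beta^2$. As $|\bar y-y^*|\le\beta$, we get
\begin{equation}\label{eq:J}
|y^*-J^TJy^*|\le2\beta .
\end{equation}
Also $D\le R_0+1$.

\emph{Step 2.} Put $z=(1,Jy)$, $z^*=(1,Jy^*)$, $u=z^*/|z^*|$ and $b=(1+\beta)|z^*|$. Note that $1\le|z^*|\le\sqrt2$. On $\cH$ we have $|z-z^*|\le\beta$, so
\[
|z|\le b\qquad\text{and}\qquad u\cdot z\ge(1-\beta)|z^*|\ge e^{-3\beta}b .
\]
Write $\Pi_j=V_j\Pi_j'$, where $\Pi_j'=\Pi_{j-1}\otimes I$, and $V_j=I$ if nothing is discarded. Define
\[
A_j=(\Pi_ju^{\otimes j})\cdot(\Pi_jz^{\otimes j}),\qquad
\phi_j=\Pi_j'z^{\otimes j},\qquad
x_j=(I-V_j^TV_j)\Pi_j'u^{\otimes j}.
\]
Then $A_0=1$ and $(u\cdot z)A_{j-1}=A_j+x_j\cdot\phi_j$. Therefore
\[
A_t=(u\cdot z)^t-\sum_{j=1}^t(u\cdot z)^{t-j}\,x_j\cdot\phi_j .
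\]
Here $|x_j|\le1$, $V_jx_j=0$, and $\Pi_j'$ has at most $hD$ rows. Theorem \ref{thm:compress} and \eqref{eq:h} give
\[
\E[A_t\mid\cH]\ge b^t\Big(e^{-3\beta t}-t\Big(\frac{3e^{3\beta t}\sqrt{D/h}}{\delta}\Big)^{1/2}\Big)\ge\tfrac12b^te^{-3\beta t}.
\]
On $\cH$ we also have $A_t\le b^t|\Pi_tu^{\otimes t}|$. Since $\|\Pi_t\|_F\le\sqrt h\le e^{10\beta t}/2$, it follows that
\[
|\Pi_tu^{\otimes t}|\ge e^{-13\beta t}\|\Pi_t\|_F\ge e^{-\kappa^2t/18}\|\Pi_t\|_F .
\]

\emph{Step 3.} By Lemma \ref{lem:round}, with probability at least $1-e^{-4}$ some repetition produces a matrix $\Gamma$ with $u^T\Gamma u\ge1-\kappa$. As $\|\Gamma\|_F\le1$, we have $\|\Gamma-uu^T\|_F^2\le2\kappa$. Since $uu^Te_0=z^*/|z^*|^2$, this gives $|z^*|^2\,\Gamma e_0=z^*+w$ with $|w|\le3\sqrt\kappa$. Dividing by coordinate $0$,
\[
|\hat y-Jy^*|=\frac{|w-w_0z^*|}{1+w_0}\le8\sqrt\kappa .
\]
By \eqref{eq:J}, the output $c+\rho J^T\hat y$ is within $(8\sqrt\kappa+2\beta)\rho\le\rho/100$ of $M$.
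\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that, after each call to {\sc Thin}, every heavy point is within $\rho$ of $\cL$.

By Markov's inequality, a view is within $s\sqrt{2d}$ of its latent point with probability at least $1/2$. So Lemma \ref{lem:thin} gives the claim at the start.

Suppose the claim holds for some $\rho\ge(r+s)/\beta^2$. Fix a heavy $M$ and one value of $i$ in Step 2(a). By Lemma \ref{lem:refine}, $\dist(M,\cC)\le\rho/100$ with probability at least $0.9$. Independently, the data point drawn by {\sc Select} has $|p-M|\le r$ with probability at least $\delta$. By Lemma \ref{lem:select}, with probability at least $0.81\delta$,
\[
|x_i-M|\le r+3(r+\rho/100)+8s\le\rho/14 .
\]
Lemma \ref{lem:thin} now gives the claim for $\rho/2$.

There are $O(\log(2d))$ calls to {\sc Thin}, so all of them succeed with probability $0.99$ when $N$ is large. If a heavy point exists, the loop ends with $\rho<(r+s)/\beta^2=O(\eps)$.

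\smallskip\noindent{\bf Time complexity.}
The matrices $\Pi_j$ are never written out; we store only the $V_j$. For any $D\times D$ matrices $H_i$, the matrix $E_j=\Pi_j(H_1\otimes\dots\otimes H_j)\Pi_j^T$ obeys the recursion
\[
E_j=V_j(E_{j-1}\otimes H_j)V_j^T ,
\]
whose matrices have order at most $hD$. This computes $\Sigma(\cdot)$ and $G$. Taking each $H_i$ to be one of $g_ig_i^T$, $xx^T$ and $I$, and then taking the trace, computes the quadratic form \eqref{eq:gamma}. The quantities $h$, $D$ and $5^t$ are all polynomial in $1/\delta$.
\end{proof}

\subsection{From the list to the polytope}

The list may contain points far from $K$. We remove them with the Subset Smoothing oracle of \cite{BK}. We choose the subset with some of the views and average a different view.

\begin{lemma}\label{lem:oracle}
Under Assumptions \ref{a:pieces} and \ref{a:prox}, given a unit vector $v$ and $n$ fresh data points, one can compute $x$ such that, with probability $1-O(d/(\delta n))$,
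\[
\dist(x,K)\le s\qquad\text{and}\qquad v\cdot x\ge\max_{y\in K}v\cdot y-r-13s .
\]
\end{lemma}

\begin{proof}
Score each data point by the median $\med_v$ of all its views except the first. Choose the $\lceil\delta n/4\rceil$ points with the highest scores. Let $x$ be the average of their first views, and let $\bar p\in K$ be the average of their latent points. The first views played no part in the choice, so $\E|x-\bar p|^2\le4ds^2/(\delta n)$. Thus $|x-\bar p|\le s$ except with probability $4d/(\delta n)$.

For a data point put $\xi=\max(0,|\med_v-v\cdot p|-4s)$. Integrating \eqref{eq:median} gives $\E\xi^2=O(2^{-m_0}s^2)\le\delta^2s^2/4$. By Chebyshev's inequality, the $n$ values of $\xi$ sum to at most $\delta ns$, except with probability $1/n$.

Let $M_\ell$ maximize $v\cdot y$ over $K$. A data point has $|p-M_\ell|\le r$ and $\xi=0$ with probability at least $\delta/2$. So, except with probability $e^{-\delta n/16}$, every chosen score is at least $v\cdot M_\ell-r-4s$. Each chosen point then has $v\cdot p\ge v\cdot M_\ell-r-8s-\xi$. Averaging gives $v\cdot\bar p\ge v\cdot M_\ell-r-12s$.
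\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytope}]
Let $\eps_1=O(\eps)$ bound both $r+13s$ and the error in Theorem \ref{thm:main}. Put $\Delta'=\Delta+2\eps_1$. For each $c\in\cL$ we run Gilbert's iteration \cite{Gil}. Start with any answer $x$ of the oracle. While $g=|c-x|>4\eps_1$, query the direction $v=(c-x)/g$, receive $x'$, and move $x$ to the point of the segment $[x,x']$ nearest to $c$. Keep $c$ if this stops within $(\Delta'/\eps_1)^4$ steps. For $n=\poly(d,1/\delta,\Delta/\eps)$, all answers are correct with probability $0.99$.

Every iterate is within $s$ of $K$, so every kept point is within $5\eps_1$ of $K$. Conversely, let $\dist(c,K)\le\eps_1$. Then
\[
g\le\Delta',\qquad|x'-x|\le\Delta',\qquad v\cdot(x'-x)\ge g-2\eps_1\ge g/2 .
\]
Moving a fraction $g^2/(2\Delta'^2)$ of the way to $x'$ already lowers $g^2$ by at least $g^4/(4\Delta'^2)\ge64\eps_1^4/\Delta'^2$. So $c$ is kept. This proves (a). Part (b) is Lemma \ref{lem:loner} with $\eps'=5\eps_1$.
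\end{proof}

\section{Lower Bounds}

Write $[x]$ for the unit mass at $x$.

\subsection{Statistical limits}

The proof is by moment matching, as in \cite{RSS,WY}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Lambda\ge2$ and an integer $a\ge1$ satisfy $(2e\Lambda)^a\le1/(4\delta)$. By Lagrange interpolation there are coefficients $w_i$ such that the signed measure $\nu=[\Lambda]-\sum_{i=0}^aw_i[i/a]$ annihilates all polynomials of degree at most $a$. They satisfy
\[
\sum_i|w_i|\le\sum_i\frac{(\Lambda a)^a}{i!\,(a-i)!}\le(2e\Lambda)^a\le\frac1{4\delta}.
\]
Let $\mu_0$ put mass $\delta|w_i|$ at $i/a$, and divide the remaining mass equally between $0$ and $1$. Let $\mu_1=\mu_0+\delta\nu$. These priors satisfy Assumption \ref{a:prox} with $r=0$, for $K=[0,1]$ and $K=[0,\Lambda]$ respectively.

(a) Take $a=m$ and $\Lambda=(4\delta)^{-1/m}/(2e)$. Let the pieces take values in $\{0,\Lambda\}$ and have mean $p$. Their variance $p(\Lambda-p)$ is at most $\Lambda$ on both supports, so $\sigma^2=\Lambda/m$. The law of a data point is a polynomial of degree $m$ in $p$, so it is the same under both priors. The two segments differ by $\Lambda-1\ge\sigma\sqrt{m\Lambda}/2$.

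(b) Take $\Lambda=2$ and the largest allowed $a$, so that $a=\Theta(\log(1/\delta))$. Scale the priors by $\eta\sqrt a$, and add $N(0,1)$ noise. The pieces can be simulated from their average, so they carry no further information. Expand the likelihood ratio against $N(0,1)$ in Hermite polynomials. The total variation distance between the two laws is then at most
\[
\Big(\sum_{i>a}\frac{(4\eta^2a)^i}{i!}\Big)^{1/2}\le\Big(\sum_{i>a}(4e\eta^2)^i\Big)^{1/2}\le(4\eta)^a\le\eta^{a/3}.
\]
The two segments differ by $\eta\sqrt a$, and telling them apart needs $\Omega(\eta^{-a/3})$ data points.
\end{proof}

\subsection{A computational limit for topic models}

We hide one topic by cancelling its low-order moments, as in the hidden direction method of \cite{DKS17}. The difficulty is that the cancellation must come from genuine mixtures of the other topics. Markov's inequality for polynomials supplies these mixtures.

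\begin{proof}[Proof of Theorem \ref{thm:sq}]
\emph{The topics.} Pair up the words. Let $\chi\in\{\pm1\}^d$ be uniformly random, subject to having opposite signs on each pair. Let $u$ be the uniform distribution on words, and let $\chi u$ be the entrywise product. The topics are
\[
T_y=(u+e_y)/2\quad(y=1,\dots,d)\qquad\text{and}\qquad M_\chi=u+\chi u .
\]
We have $\chi\cdot M_\chi=1$ and $\chi\cdot T_y\le1/2$. The topic $T_y$ gives word $y$ probability more than $1/2$, while every other topic gives it at most $2/d$. This proves the separation in (i). Note that $u$ lies in $Q=\CH(T_1,\dots,T_d)$.

\emph{The prior.} Markov's inequality states that $|f'(0)|\le(2m^2/a)\max_{[0,a]}|f|$ for every polynomial $f$ of degree at most $m$. By Hahn--Banach, there is a signed measure $\psi_i$ on $[0,1/(2i)]$, of total variation at most $4m^2i$, with $\int f\,d\psi_i=f'(0)$ for all such $f$. Let $\nu_i^\chi$ be the image of the signed measure $\prod_{l=1}^i\chi(y_l)u(y_l)\,d\psi_i(x_l)$ under the map
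\[
(y_1,x_1,\dots,y_i,x_i)\mapsto u+\sum_{l=1}^ix_l(e_{y_l}-u)\in Q .
\]
We have $\sum_y\chi(y)u(y)(e_y-u)=\chi u$. So, for every polynomial $F$ of degree at most $m$,
\begin{equation}\label{eq:deriv}
\int F\,d\nu_i^\chi=\frac{d^i}{dx^i}F(u+x\,\chi u)\Big|_{x=0}.
\end{equation}
Dropping the signs gives a positive measure $\bar\nu_i\ge|\nu_i^\chi|$, which does not depend on $\chi$ and has mass at most $(4m^2i)^i$. Hence $\bar\nu=\sum_{i=1}^j\bar\nu_i/i!$ has mass at most
\[
\sum_{i=1}^j(4em^2)^i\le(12m^2)^j\le\frac1{4\delta}.
\]
Let $\mu_0$ be $\delta[u]+\delta\bar\nu$, with the remaining mass, which is at least $1/2$, spread evenly over the $T_y$. Put
\[
\mu_\chi=\mu_0+\delta\Big([M_\chi]-[u]-\sum_{i=1}^j\nu_i^\chi/i!\Big).
\]
This measure is nonnegative, and it has mass one by \eqref{eq:deriv} with $F=1$. It puts mass at least $\delta$ on each topic. This proves (i).

\emph{The queries.} Let $P_0$ and $P_\chi$ be the laws of a document $w=(w_1,\dots,w_m)$ under $\mu_0$ and $\mu_\chi$. Applying \eqref{eq:deriv} to $F(p)=\prod_lp(w_l)$ gives
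\[
P_\chi(w)-P_0(w)=\delta d^{-m}H_\chi(w),\qquad
H_\chi(w)=\sum_{S\subseteq[m],\ |S|>j}\ \prod_{l\in S}\chi(w_l).
\]
Take inner products with respect to the uniform distribution on documents. For independent $\chi$ and $\chi'$,
\[
\langle H_\chi,H_{\chi'}\rangle=\sum_{i>j}\binom mi\omega^i,
\]
where $\omega=\chi\cdot\chi'/d$ is an average of $d/2$ independent signs. Thus $\E\omega^{2i}\le i!\,(4/d)^i$. For any query $f$, the Cauchy--Schwarz and triangle inequalities give
\[
\E\langle f,H_\chi\rangle^2
=\langle f\otimes f,\E[H_\chi\otimes H_\chi]\rangle
\le\big(\E\langle H_\chi,H_{\chi'}\rangle^2\big)^{1/2}
\le\sum_{i>j}\Big(\frac{2m}{\sqrt d}\Big)^i\le d^{-j/4}.
\]
So the expectation of $f$ under $P_0$ is a valid answer, except with probability $d^{-j/8}$ over $\chi$. Give this answer whenever it is valid. Except with probability $d^{-j/16}$, the algorithm then returns the list it would return under $P_0$. That list is independent of $\chi$.

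The distance $\|M_\chi-M_{\chi'}\|_1$ is twice the fraction of pairs on which $\chi$ and $\chi'$ differ. So two sign vectors whose topics are within $1/5$ of the same point differ on at most a fifth of the pairs. By Hoeffding's inequality, a fixed point is within $1/5$ of $M_\chi$ with probability at most $e^{-0.09d}$. A union bound over the list proves (ii).

\emph{Identifiability.} Accept a sign vector $\chi'$ if at least a $\delta/2$ fraction of the documents use only words with $\chi'=1$. For $\chi'=\chi$, a document does so with probability at least $\delta$. Suppose $\chi'$ differs from $\chi$ on more than a tenth of the pairs. Then every topic gives these words mass at most $0.9$, so the probability is at most $0.9^m\le\delta/4$. Chernoff bounds and a union bound over the $2^{d/2}$ candidates prove (iii).
\end{proof}

\section{Conclusion}

With independent pieces, the error $\sigma\sqrt{\log(1/\delta)}$ is both necessary and achievable in polynomial time, for every distribution of latent points with proximate vertices. The exponent of our running time is a very large absolute constant, and a practical algorithm with the same error would be valuable. For $m=o(\log(1/\delta))$, we do not know whether the lower bound of Theorem \ref{thm:lower}(a) can be matched in polynomial time. Finally, the topics in Theorem \ref{thm:sq} are affinely dependent. It is open whether the factor $B$ in Corollary \ref{cor:topics} can be removed when each topic is far, in $\ell_1$, from the affine hull of the others.

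\begin{thebibliography}{99}\small
\bibitem{AFH} A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. NIPS 2012.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization -- provably. STOC 2012.
\bibitem{AGM} S. Arora, R. Ge and A. Moitra. Learning topic models -- going beyond SVD. FOCS 2012.
\bibitem{BBKWZ} A. Bakshi, C. Bhattacharyya, R. Kannan, D. Woodruff and S. Zhou. Learning a latent simplex in input-sparsity time. ICLR 2021. arXiv:2105.08005.
\bibitem{BBK} T. Bansal, C. Bhattacharyya and R. Kannan. A provable SVD-based algorithm for learning topics in dominant admixture corpus. NIPS 2014.
\bibitem{BKS} B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
\bibitem{BK} C. Bhattacharyya and R. Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. SODA 2020. arXiv:1904.06738.
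\bibitem{BKK} C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.
\bibitem{BH} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.
\bibitem{DIKP} I. Diakonikolas, G. Iakovidis, D. Kane and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
\bibitem{DK} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{DKS17} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem{DKS18} I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
\bibitem{DD} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
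\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64, 2017.
\bibitem{Gil} E. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J. Control 4, 1966.
\bibitem{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
\bibitem{LL} Jerry Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022. arXiv:2112.00706.
\bibitem{LRSS} Jian Li, Y. Rabani, L. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. STOC 2015.
\bibitem{RSS} Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS 2014.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 2020.
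\bibitem{Yat} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 1985.
\end{thebibliography}

\end{document}
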